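# When Can Lifelong Best-Arm Identification Stop? Exact Exponents in Easy Gaussian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many fixed-budget tests must be run before one arm can be adopted for good. The learner must certify that this arm is suboptimal on at most a fraction $\varepsilon$ of future tasks, and the certificate must remain valid if the prior over tasks is not Gaussian. We find the exact exponent of the optimal expected stopping time when the true prior is Gaussian and the gap $\Delta$ between its two best means grows. The number of arms, the budget $n$, the prior variance $\sigma_*^2$ and the known noise variance $\sigma^2$ are fixed, and $\varepsilon=e^{-b\Delta^2/(4\sigma_*^2)}$ with $0<b<1$. If the arms are known to be independent, the noiseless rate $\varepsilon^{-1+o(1)}$ is attainable for every $b$ exactly when $n\ge\sigma^2/\sigma_*^2$. If they may be dependent, no finite budget achieves this. For even $n$, the exponent then has four regimes and tends to $\eta\coth\eta>1$ as $b\to1$, where $\cosh\eta=1+2\sigma^2/(n\sigma_*^2)$. The lower bounds cover all adaptive policies and are matched by a rule that does not know the prior.

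## 1 Introduction

A team that runs similar A/B tests again and again may notice that the same option nearly always wins. It would then like to stop testing and adopt that option. After stopping it collects no more data, so it has no way to discover that its model of the tests was wrong.

Anonymous [2023] model such sequences as *Lifelong Best-Arm Identification* (BAI). Their algorithm, META-BAYESELIM, learns a Gaussian prior across fixed-budget tasks. In their conclusion they consider easy environments, where the prior variance is small compared with the gap between the prior means. They propose to bound the expected time after which testing can be abandoned.

This is simple if the Gaussian form is trusted, because estimating the means then determines the tails. But the cost of stopping comes entirely from those tails, where the form is hardest to check. We therefore ask two questions:

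1. How much tail mass can a misspecified prior hide from a given number of tasks?
2. How soon can a learner stop if its guarantee must survive such misspecification?

Lemma 1 answers (1) at the exponential scale, around a Gaussian prior. Theorem 1 answers (2) with matching exponents, for Gaussian environments with a growing gap and any fixed number of arms. We deduce a sharp budget threshold for independent arms. We also find a range of parameters in which every valid stopping rule attached to META-BAYESELIM is polynomially slower than the optimum (Corollary 2).

**Notation** We write $\varphi$ for the density of $G_*=\mathcal N(0,1)$ and $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. For laws on $\mathbb R$, identified with their densities when convenient, let
$$\rho(P,Q)=\sup_{B\text{ interval}}\big|\sqrt{P(B)}-\sqrt{Q(B)}\big|.$$
This is a metric, and $\rho\le H$. Constants $C$ may change from line to line and depend only on parameters held fixed.

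## 2 Problem setting

There are $K\ge2$ arms. Tasks $\theta_1,\theta_2,\ldots\in\mathbb R^K$ are drawn i.i.d. from an unknown prior $P$. In task $s$ the learner makes $n$ pulls, and a pull of arm $i$ returns an independent $\mathcal N(\theta_s^{(i)},\sigma^2)$ reward. The variance $\sigma^2$ is known.

**Sound stopping.** A policy may choose its pulls adaptively, within and across tasks, and may randomize. After a stopping time of $\tau$ tasks it outputs an arm $J$, which is recommended on all later tasks. Its Lifelong Error on those tasks, that is, its average misidentification probability, is $\mathrm{err}_J(P)$, where
$$\mathrm{err}_j(P)=P\big(\max_i\theta^{(i)}>\theta^{(j)}\big).$$
Anonymous [2023] leave the required guarantee informal, and we formalize it as follows. A policy is *$(\varepsilon,\delta)$-sound* on a class $\mathcal C$ of priors if
$$\mathbb P_P\big(\tau<\infty,\ \mathrm{err}_J(P)>\varepsilon\big)\le\delta\qquad\text{for all }P\in\mathcal C .$$
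We consider the class $\mathcal C_{\rm all}$ of all priors and the class $\mathcal C_{\rm ind}$ of product priors.

**Easy Gaussian environments.** We measure the speed of a sound policy at $P_*=\mathcal N(\mu_*,\sigma_*^2I_K)$. Order the arms by decreasing prior mean and set
$$\Delta=\mu_*^{(1)}-\mu_*^{(2)},\qquad R=\frac{\Delta^2}{4\sigma_*^2},\qquad \varepsilon_*=e^{-R},\qquad w=\frac{\sigma^2}{n\sigma_*^2}.$$
We let $\Delta\to\infty$ with $K,n,\sigma,\sigma_*$ fixed. Then $\mathrm{err}_1(P_*)=\varepsilon_*^{1+o(1)}$. The tolerance is $\varepsilon=\varepsilon_*^b$ for a fixed $b\in(0,1)$.

## 3 BAND-STOP

A *probe* spends one task and records one number.

- For $\mathcal C_{\rm ind}$ there is one probe per arm. It pulls that arm $n$ times and records the mean reward.
- For $\mathcal C_{\rm all}$ there is one probe per pair of arms. It pulls each of them $n/2$ times and records the difference of the means.

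Let $f_q(P)$ be the law of the output of probe $q$ under the prior $P$.

> **Algorithm 1** BAND-STOP
>
> **Input:** class $\mathcal C$, parameters $\varepsilon,\delta,n,\sigma^2$
>
> **for** $N=2,4,8,\ldots$ **do**
> 1. Run each probe $q$ on $N$ new tasks, and let $\hat f_q$ be the empirical law of its outputs.
> 2. Set $r_N^2=\frac4N\log\big(8K^2N^2(2N+1)^2/\delta\big)$.
> 3. Let $\mathcal C_N=\{P\in\mathcal C:\rho(f_q(P),\hat f_q)\le r_N\text{ for all }q\}$.
> 4. If some arm $j$ has $\mathrm{err}_j(P)\le\varepsilon$ for all $P\in\mathcal C_N$, stop and output $j$.

Optimizing over all priors compatible with a confidence band is an established idea [Brennan et al., 2020, Ignatiadis and Wager, 2022]. We use it to show that our lower bounds are attained, and we make no claim about computational efficiency.

**Remark 1 (Trusting the model)** *Suppose soundness is required only for Gaussian priors with known covariance $\sigma_*^2I_K$. One task per arm estimates all the means to within $O(\sqrt{\log(K/\delta)})$. For fixed $\delta$ and $b<1$, a learner can then stop after $K$ tasks with probability tending to one.*

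## 4 Analysis

### 4.1 Main results

Fix a noise variance $v>0$. For a finite measure $G$ on $\mathbb R$, let $p_G$ be the density of $G*\mathcal N(0,v)$, and let $p_*=p_{G_*}$. Define $c$ and $\eta>0$ by $c=1+v=\cosh\eta$, and put
$$T(\zeta)=\frac{\tanh(\zeta/2)}{\tanh\eta},\qquad y_L=\sqrt{2cL},\qquad t_L=\frac{1+c}{2c}\,y_L .$$
For $t\ge0$ and $L>0$, let
$$
I_v(t,L)=\begin{cases}\displaystyle\min_{0\le\zeta\le\eta}\Big\{\frac{L\zeta}{2\eta}+\frac{t^2}{2}\big(1-T(\zeta)\big)\Big\},& t\le t_L,\\[3mm] \displaystyle L-\frac{(y_L-t)_+^2}{2v},& t\ge t_L.\end{cases}\tag{1}
$$
Note that $I_v(x\sqrt R,\lambda R)=R\,I_v(x,\lambda)$. The objective in (1) is convex in $\zeta$. Its minimizer $\zeta_*$ is determined by
$$1+\cosh\zeta_*=\frac{t^2\eta\coth\eta}{L}\quad\text{clipped to }[2,1+c].\tag{2}$$
Appendix A.1 checks that $I_v$ is continuous and nondecreasing in both arguments.

Our first result gives the largest tail that about $e^{\lambda R}$ observations cannot rule out.

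**Lemma 1** *Fix $v,\lambda>0$ and $x\ge0$, and let $\mathrm{dist}$ be either $H$ or $\rho$. As $R\to\infty$,*
$$\sup\Big\{G\big((x\sqrt R,\infty)\big):\ \mathrm{dist}(p_G,p_*)^2\le e^{-\lambda R}\Big\}=e^{-R\,I_v(x,\lambda)+o(R)},$$
*where the supremum is over probability measures $G$.*

An arbitrary prior can hide mass in the tail of the difference between two arms. A product prior must hide it in the separate marginals, and can divide the gap between them. Accordingly, define
$$F_{\rm all}(\lambda)=I_{2w}(\sqrt2,\lambda),\qquad F_{\rm ind}(\lambda)=\min_{0\le x\le2}\big\{I_w(x,\lambda)+I_w(2-x,\lambda)\big\}.$$
Both functions increase continuously and strictly from $0$ until they reach $1$ (Appendix A.1). Let $\gamma_{\rm all}(b)$ and $\gamma_{\rm ind}(b)$ be the points at which they equal $b$.

**Theorem 1** *Consider the setting of Section 2, with $\varepsilon=\varepsilon_*^b$, $0<b<1$ and $0<\delta\le1/4$. Let $(\mathcal C,\gamma)$ be $(\mathcal C_{\rm ind},\gamma_{\rm ind}(b))$ or $(\mathcal C_{\rm all},\gamma_{\rm all}(b))$. As $\Delta\to\infty$:*

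*(a) Every policy that is $(\varepsilon,\delta)$-sound on $\mathcal C$ satisfies*
$$\mathbb E_{P_*}[\tau]\ge\varepsilon_*^{-\gamma+o(1)}\log(1/\delta).$$

*(b) BAND-STOP, with $n$ even in the case of $\mathcal C_{\rm all}$, is $(\varepsilon,\delta)$-sound on $\mathcal C$ and satisfies*
$$\mathbb E_{P_*}[\tau]\le\varepsilon_*^{-\gamma-o(1)}\log(1/\delta).$$

*The $o(1)$ terms are uniform in $\delta$, in the policy and in the means of arms $3,\ldots,K$.*

**Remark 2** *Part (a) applies to policies designed with knowledge of $P_*$. Its proof uses soundness only at priors within total variation distance $2/R$ of $P_*$, so a vanishing amount of misspecification suffices.*

We prove Lemma 1 next. The supporting lemmas and the proof of Theorem 1 are in Appendix A.

### 4.2 Proof of Lemma 1

Write $L=\lambda R$ and $t=x\sqrt R$. The case $x=0$ is immediate, so assume $x>0$.

**Preliminaries.** Let $h_j$ be the orthonormal Hermite functions, so that $h_j(\xi)$ is a polynomial of degree $j$ times $e^{-\xi^2/2}$. We use three classical facts. First, the $h_j$ are uniformly bounded (Cramér's inequality). Second, Mehler's formula states that for $\zeta>0$,
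$$\sum_{j\ge0}e^{-j\zeta}h_j(\xi)h_j(\xi')=\frac{1}{\sqrt{\pi(1-e^{-2\zeta})}}\exp\Big(-\frac{(\xi^2+\xi'^2)\cosh\zeta-2\xi\xi'}{2\sinh\zeta}\Big).\tag{3}$$
Third, the Plancherel–Rotach formula [Szegő, 1975, Theorem 8.22.9] gives, uniformly for $\zeta$ in compact subsets of $(0,\infty)$,
$$\log h_k\big(\sqrt{2k+1}\cosh(\zeta/2)\big)^2=-k(\sinh\zeta-\zeta)+O(\log k).\tag{4}$$

Put $a=\tanh\eta$ and $\psi_j(z)=a^{-1/4}h_j(z/\sqrt a)$. These functions are orthonormal, and (3) gives
$$\sum_{j\ge0}e^{-j\zeta}\psi_j(t)^2=C_{\zeta,v}\,e^{-t^2T(\zeta)}.\tag{5}$$
For the measures used below, Lemma 2 in the appendix shows that
$$\chi^2(G):=\int\frac{(p_G-p_*)^2}{p_*}=C_v\sum_{j\ge0}e^{-j\eta}m_j(G)^2,\qquad m_j(G)=\int\frac{\psi_j}{\varphi}\,d(G-G_*).\tag{6}$$
Finally, let $g_z$ be the density of $\mathcal N(z,v)$. As a function of $y$,
$$\frac{g_z(y)}{\sqrt{p_*(y)}}\ \propto\ \exp\Big(-\frac{1+c}{4cv}\Big(y-\frac{2cz}{1+c}\Big)^2\Big).\tag{7}$$
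Its peak lies to the right of $y_L$ exactly when $z>t_L$.

**Step 1: hiding mass.** We construct a positive measure $G$ with
$$H^2(p_G,p_*)\le Ce^{-L},\qquad G([t,\infty))\ge e^{-I_v(t,L)-o(L)}.$$
This suffices for the lower bound. Indeed, $|\sqrt{G(\mathbb R)}-1|\le H$, so normalizing $G$ at most doubles $H$. One then applies the construction with slightly larger $x$ and $\lambda$, and uses the continuity of $I_v$ and $\rho\le H$.

*Case $t\le t_L$.* If $\zeta_*=0$, take $G=G_*$. Otherwise let $\zeta=\zeta_*$, which does not depend on $R$. Put $k=\lfloor L/\eta\rfloor$ and $M=c_0\,e^{(t^2T(\zeta)-k\zeta)/2}$, and define
$$G=M\varphi(t)\,\delta_t+\varphi(z)\Big(1-M\sum_{j\le k}\psi_j(t)\psi_j(z)\Big)dz .$$
By (5), $|\psi_j(t)|\le Ce^{(j\zeta-t^2T(\zeta))/2}$. Hence $M\sum_{j\le k}|\psi_j(t)\psi_j(z)|\le Cc_0$, and $G$ is positive for a small enough constant $c_0$.

By orthonormality, $m_j(G)=0$ for $j\le k$ and $m_j(G)=M\psi_j(t)$ for $j>k$. Since $\zeta\le\eta$, equations (5) and (6) give
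$$H^2\le\chi^2(G)\le CM^2e^{-k(\eta-\zeta)}\sum_{j}e^{-j\zeta}\psi_j(t)^2\le Ce^{-k\eta}\le Ce^{-L}.$$
The atom has mass $M\varphi(t)\ge e^{-I_v(t,L)}/C$.

*Case $t>t_L$.* Take $G=G_*+\alpha\delta_t$ with $\alpha=e^{-I_v(t,L)}$. Then
$$H^2\le\int\min\{\alpha g_t,\ \alpha^2g_t^2/p_*\}.$$
If $t\ge y_L$, this is at most $\alpha=e^{-L}$. Otherwise, the part over $y>y_L$ is at most $\alpha e^{-(y_L-t)^2/(2v)}=e^{-L}$. By (7), the part over $y\le y_L$ is at most $C\alpha^2g_t(y_L)^2/p_*(y_L)\le Ce^{-L}$.

**Step 2: bounding the far tail.** For the upper bound it suffices to treat $\rho$. Let $\rho(p_G,p_*)^2\le e^{-L}$. Since $\int_{y_L}^\infty p_*\le e^{-L}$, we have $\int_{y_L}^\infty p_G\le4e^{-L}$. This last integral is at least $G((z,\infty))\,\mathbb P(\mathcal N(0,v)>y_L-z)$. Therefore, for every $z\ge0$,
$$G((z,\infty))\le\exp\Big(-L+\frac{(y_L-z)_+^2}{2v}+O(\log L)\Big).\tag{8}$$
This proves the upper bound when $t\ge t_L$. When $t<t_L$, it bounds the mass beyond $t_L$ by $e^{-I_v(t_L,L)+o(L)}\le e^{-I_v(t,L)+o(L)}$.

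**Step 3: bounding the mass of $(t,t_L]$.** Let $G'$ be the restriction of $G$ to $[-t_L,t_L]$. Lemma 3 in the appendix gives $\chi^2(G')\le CL^4e^{-L}$. By (6),
$$|m_j(G')|\le CL^2e^{(j\eta-L)/2}.$$
Consider $u_k(z)=\psi_k(z/\sqrt2)^2$. It is nonnegative, has integral $\sqrt2$, and lies in the span of $\psi_0,\ldots,\psi_{2k}$. Its coefficients $\langle u_k,\psi_j\rangle$ are bounded because the $\psi_j$ are. Thus
$$\int\frac{u_k}{\varphi}\,dG'=\sqrt2+\sum_{j\le2k}\langle u_k,\psi_j\rangle\, m_j(G')\le CL^2e^{(k\eta-L/2)_+}.\tag{9}$$

Fix a small $\zeta_0\in(0,\eta)$. For $z\in(t,t_L]$, let $\zeta_*$ be given by (2) at $z$, and put
$$\zeta=\max(\zeta_*,\zeta_0),\qquad k=k(z)=\Big\lfloor\frac{z^2\coth\eta}{2(1+\cosh\zeta)}\Big\rfloor .$$
Then $k$ is of order $L$, and $k\sinh\zeta=z^2T(\zeta)/2+O(1)$. Formula (4) applies to $u_k(z)$ with parameter $\zeta+O(1/k)$. Uniformly in $z$, it yields
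$$\log\frac{u_k(z)}{\varphi(z)}-\Big(k\eta-\frac L2\Big)_+=k\zeta-\Big(k\eta-\frac L2\Big)_++\frac{z^2}{2}\big(1-T(\zeta)\big)+O(\log L).\tag{10}$$
By (2), there are three cases.

- If $\zeta_0\le\zeta_*<\eta$, then $k\eta=L/2+O(1)$, and (10) equals $I_v(z,L)+O(\log L)$.
- If $\zeta_*=\eta$, then $k\eta\ge L/2-O(1)$. The first two terms on the right sum to $L/2+O(1)$, with the same conclusion.
- If $\zeta_*<\zeta_0$, then $k\eta\le L/2$, and (10) is at least $z^2/2-C\zeta_0L-O(\log L)$, with $C$ independent of $\zeta_0$. Moreover $z^2/2\ge I_v(z,L)$.

In every case, (10) is at least $I_v(t,L)-C\zeta_0L-O(\log L)$. By (9), each set $\{z:k(z)=k\}$ therefore has mass at most $e^{-I_v(t,L)+C\zeta_0L+O(\log L)}$. There are $O(L)$ such sets. Summing over them and then letting $\zeta_0\downarrow0$ completes the proof. □

## 5 Explicit exponents

Even if each $\theta_s$ were observed exactly, excluding an event of probability $\varepsilon$ would take order $1/\varepsilon$ tasks. This *noiseless rate* corresponds to $\gamma=b$. We now determine when it is attainable. The proofs are in Appendix A.4.

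### 5.1 Arbitrary priors

**Corollary 1** *Let $c=1+2w=\cosh\eta$. For $0<b<1$,*
$$
\gamma_{\rm all}(b)=\begin{cases}
b,& b\le\frac1c,\\[1mm]
\big(\sqrt c-\sqrt{(c-1)(1-b)}\big)^2,&\frac1c\le b\le\frac{1+3c}{(1+c)^2},\\[1mm]
2b-\frac{2}{1+c},&\frac{1+3c}{(1+c)^2}\le b\le\frac{1+\eta\coth\eta}{1+c},\\[1mm]
\frac{2\eta\coth\eta}{1+\cosh\zeta},&\frac{1+\eta\coth\eta}{1+c}\le b,
\end{cases}
$$
*where $\zeta\in(0,\eta]$ solves $\frac{\sinh\zeta-\zeta}{1+\cosh\zeta}=(1-b)\tanh\eta$. In particular, $\gamma_{\rm all}(b)\to\eta\coth\eta>1$ as $b\uparrow1$.*

The budget and variances of the sequential A/B experiment of Anonymous [2023] give $w=1$. For that value the limiting exponent is about $1.87$. It grows like $\log w$ as the tests become noisier.

### 5.2 Independent arms

**Corollary 2** *In the setting of Theorem 1:*

*(a) $\gamma_{\rm ind}(b)=b$ if $b\le2/(1+w)$, and $\gamma_{\rm ind}(b)>b$ otherwise. Hence the noiseless rate is attainable on $\mathcal C_{\rm ind}$ for every $b\in(0,1)$ if and only if $n\ge\sigma^2/\sigma_*^2$.*

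*(b) Suppose $\sigma^2/\sigma_*^2\le n<K\sigma^2/\sigma_*^2$ and $2/(1+Kw)<b<1$. There is $\beta>0$ such that every policy that is sound on $\mathcal C_{\rm ind}$ and pulls each arm at most $n/K$ times per task has $\mathbb E_{P_*}[\tau]\ge\varepsilon^{-1-\beta}\log(1/\delta)$ for large $\Delta$.*

As specified by Anonymous [2023], META-BAYESELIM runs $\lceil\log_2K\rceil$ phases, with $\lfloor n/(K\lceil\log_2K\rceil)\rfloor$ pulls of each active arm per phase. Part (b) therefore covers every sound stopping rule attached to it. With the same parameters, BAND-STOP needs only $\varepsilon^{-1+o(1)}\log(1/\delta)$ tasks.

## 6 Related Work

Bayesian fixed-budget BAI with a known prior is studied by Atsidakou et al. [2022] and Nguyen et al. [2024]. Learned or misspecified priors are treated by Simchowitz et al. [2021], Azizi et al. [2022] and Anonymous [2023]. These works bound the error or regret while testing continues. We know of no earlier bound on the time at which it can soundly end.

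The closest statistical work is that of Brennan et al. [2020]. They bound the tail mass of an effect-size distribution from below using a Kolmogorov–Smirnov band, and obtain matching sample complexities for two-point priors. Ignatiadis and Wager [2022] construct confidence intervals for general functionals of a prior. Lee and Valiant [2021] estimate the fraction of positive coins in a population, assuming a gap and allowing a variable number of flips per coin. At a fixed threshold, Gaussian deconvolution has logarithmic minimax rates [Fan, 1991]. Our threshold moves into the tail, where the rates become polynomial.

The first three regimes of Corollary 1 are a reparametrization of the sparse-mixture detection boundary of Cai et al. [2011], which extends Ingster [1997] and Donoho and Jin [2004]. Their alternative adds one component to a fixed null. Here the rest of the prior may also change to conceal that component. Lemma 1 shows that this gains nothing in the first three regimes and strictly increases the exponent in the fourth.

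Two of our tools come from earlier work. The Hermite-function diagonalization behind (6) is used by Polyanskiy and Wu [2021] for empirical Bayes regret. Cancelling low-order coefficients is a form of the moment-matching method for lower bounds [e.g., Cai and Low, 2011].

## 7 Conclusion

We determined the exponent of the optimal stopping time in easy Gaussian environments, when the guarantee must hold for all priors or for all product priors. For a fixed confidence level, trusting the Gaussian form lets a learner stop after a bounded number of tasks. Without that trust it needs a power of $1/\varepsilon$, which depends on the budget and on whether the arms are known to be independent. Two directions remain open.

**Finer tolerances.** Our results do not cover $b=1$, where one would certify the error up to a constant factor. They also do not identify the subpolynomial factors.

**Shape constraints.** Our alternatives are not unimodal. It would be useful to know how much sooner one can stop when the prior is known to be log-concave.

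## References

Anonymous. Lifelong best-arm identification with misspecified priors. Submission to *EWRL*, 2023.

A. Atsidakou, S. Katariya, S. Sanghavi, and B. Kveton. Bayesian fixed-budget best-arm identification. arXiv:2211.08572, 2022.

M. Azizi, B. Kveton, M. Ghavamzadeh, and S. Katariya. Meta-learning for simple regret minimization. arXiv:2202.12888, 2022.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

J. Brennan, R. K. Vinayak, and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.

T. T. Cai, X. J. Jeng, and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. *JRSS B*, 2011.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

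D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *JASA*, 2022.

Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

N. Nguyen, I. Aouali, A. György, and C. Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. arXiv:2402.05878, 2024.

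Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

## A Detailed proofs

### A.1 Properties of the exponents

We have $T(\zeta)\le T(\eta)=c/(1+c)$. At $t=t_L$, the inequality $\eta\ge2\tanh(\eta/2)$ and (2) give $\zeta_*=\eta$. Both branches of (1) then equal $L(1+3c)/(4c)$. So $I_v$ is continuous and nondecreasing in $t$. It follows that $I_v(t,L)\le L$, with equality exactly when $t\ge y_L$.

On the first branch, $\partial_LI_v=\zeta_*/(2\eta)$. On the second,
$$\partial_LI_v=1-\frac{c\,(y_L-t)_+}{v\,y_L}\ge\frac12 .$$
Thus $I_v(t,L)$ increases strictly in $L$ until $L=\frac12t^2\eta\coth\eta$, and equals $t^2/2$ afterwards. This proves the claim about $F_{\rm all}$.

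The function $F_{\rm ind}$ is continuous and nondecreasing. It is at most $\lambda$, and equals $1$ for large $\lambda$. Suppose $F_{\rm ind}(\lambda)<1$, and let $x$ attain the minimum. Since $x^2/2+(2-x)^2/2\ge1$, one of the two terms is below its final value. That term decreases strictly when $\lambda$ decreases, and hence so does $F_{\rm ind}$.

### A.2 Technical lemmas

**Lemma 2** *Identity (6) holds if $G$ is the sum of a compactly supported finite measure and a measure whose density is bounded by a multiple of $\varphi$.*

**Proof:** Let $\nu=(G-G_*)/\varphi$. Expanding the square gives $\chi^2(G)=\iint W\,d\nu\,d\nu$, where
$$W(z,z')=\int\frac{\varphi(z)g_z(y)\,\varphi(z')g_{z'}(y)}{p_*(y)}\,dy .$$
This is the joint density of two conditionally independent posterior draws under $G_*$. It is therefore the standard bivariate normal density with correlation $1/c$. As $1-c^{-2}=a^2$,
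$$W(z,z')=\frac1{2\pi a}\exp\Big(-\frac{z^2+z'^2-2zz'/c}{2a^2}\Big)=C_v\sum_je^{-j\eta}\psi_j(z)\psi_j(z'),$$
by (3) with $\zeta=\eta$. The measure $\nu$ is a finite measure plus one with bounded density, and $\|\psi_j\|_1$ grows at most polynomially. We may therefore integrate term by term. □

**Lemma 3** *Let $G$ be a probability measure with $\rho(p_G,p_*)^2\le e^{-L}$. For $L$ large enough, depending only on $v$, its restriction $G'$ to $[-t_L,t_L]$ satisfies $\chi^2(G')\le CL^4e^{-L}$.*

**Proof:** Fix $|y|\le y_L$, so that $e^{-L}\le Cp_*(y)$. Put $s=1/y_L$ and $A(z)=\int_y^z(p_G-p_*)$. For real $z$ with $|z-y|\le s$, the interval between $y$ and $z$ has $p_*$-mass at most $Cp_*(y)$. The hypothesis then gives
$$|A(z)|\le e^{-L/2}\big(2\sqrt{Cp_*(y)}+e^{-L/2}\big)\le C\sqrt{e^{-L}p_*(y)} .$$

Both densities extend to entire functions that are bounded on $|\mathrm{Im}\,z|\le1$ by a constant depending only on $v$. Let $Q$ be the Taylor polynomial of $A$ at $y$ of degree $\lceil L\rceil$. By Cauchy's estimates, $|Q-A|\le Cs^L\le e^{-L}$ on $[y-s,y+s]$. Bernstein's inequality states that $|Q'(y)|\le(\deg Q/s)\max_{[y-s,y+s]}|Q|$. Since $Q'(y)=A'(y)$, we obtain
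$$\frac{|p_G(y)-p_*(y)|}{\sqrt{p_*(y)}}\le\omega:=CL^{3/2}e^{-L/2}\qquad(|y|\le y_L).$$
In particular, $p_G/\sqrt{p_*}\le C\omega$ at $\pm y_L$.

Let $G^+$ be the restriction of $G$ to $(t_L,\infty)$. By (7), $p_{G^+}/\sqrt{p_*}$ is nondecreasing on $(-\infty,y_L]$, so it is at most $C\omega$ there. The part of $G$ below $-t_L$ is handled symmetrically. Hence $|p_{G'}-p_*|/\sqrt{p_*}\le C\omega$ on $[-y_L,y_L]$.

For $|y|>y_L$, equation (7) gives
$$\frac{p_{G'}(y)}{\sqrt{p_*(y)}}\le C\omega\exp\Big(-\frac{1+c}{4cv}(|y|-y_L)^2\Big).$$
Also $\int_{|y|>y_L}p_*\le2e^{-L}$. Integrating over both regions gives $\chi^2(G')\le C\omega^2y_L\le CL^4e^{-L}$. □

### A.3 Proof of Theorem 1

Let $F$ be the function associated with $\mathcal C$.

**Part (a).** Fix $0<\lambda<\gamma$, so that $F(\lambda)<b$. Given a threshold, let $G$ attain the supremum in Lemma 1 for $H$ up to a factor $2$, and set
$$\bar G=(1-1/R)\,G_*+G/R.$$
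The tail of $\bar G$ is at least $1/R$ times that of $G$, and $\bar G$ is within total variation distance $1/R$ of $G_*$. For $R\ge2$,
$$\mathrm{KL}(p_*\|p_{\bar G})\le\int\frac{(p_*-p_{\bar G})^2}{p_{\bar G}}\le\frac1R\int\frac{(p_*-p_G)^2}{p_*+p_G}\le H^2(p_G,p_*)\le e^{-\lambda R}.\tag{11}$$
For each class we now build an alternative prior $P$. We also describe a per-task observation from which every adaptive policy can be simulated.

*Product priors.* Let $x$ attain the minimum in $F_{\rm ind}(\lambda)$. With $v=w$, construct $\bar G_1$ and $\bar G_2$ for the thresholds $x\sqrt R$ and $(2-x)\sqrt R$. Draw $X_i\sim\bar G_i$ independently, and set
$$\theta^{(1)}=\mu_*^{(1)}-\sigma_*X_1,\qquad\theta^{(2)}=\mu_*^{(2)}+\sigma_*X_2 .$$
The other arms are unchanged. Arm 2 beats arm 1 when $X_1+X_2>2\sqrt R$.

Reveal $n$ rewards of every arm in each task. The sample means are sufficient, and for arms 1 and 2 they amount to $X_i+\mathcal N(0,w)$. By (11), the divergence per task is at most $2e^{-\lambda R}$.

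*Arbitrary priors.* Under $P_*$, the variable
$$X=\frac{\Delta-\theta^{(1)}+\theta^{(2)}}{\sqrt2\,\sigma_*}$$
is standard normal. It is independent of $S=(\theta^{(1)}+\theta^{(2)})/2$ and of the other arms. Change only its law, to the $\bar G$ constructed for $v=2w$ and the threshold $\sqrt{2R}$. Arm 2 beats arm 1 when $X>\sqrt{2R}$.

Reveal $S$, the values of the other arms, and $n$ conditionally independent variables $Z_i\sim\mathcal N\big((\theta^{(1)}-\theta^{(2)})/2,\sigma^2\big)$. If the $i$-th pull is of arm 1 or arm 2, it can be simulated as $S+Z_i$ or $S-Z_i$ respectively. The mean of the $Z_i$ is sufficient and amounts to $X+\mathcal N(0,2w)$. The divergence per task is at most $e^{-\lambda R}$.

*Change of measure.* In both cases $P\in\mathcal C$, and for large $R$,
$$\mathrm{err}_1(P)\ge e^{-RF(\lambda)-o(R)}>\varepsilon .$$
Also $\mathrm{err}_j(P_*)\ge1/2>\varepsilon$ for $j\ne1$. We may assume $\mathbb E_{P_*}[\tau]<\infty$. By soundness, the event $\{\tau<\infty,J=1\}$ has probability at least $1-\delta$ under $P_*$ and at most $\delta$ under $P$. Wald's identity and data processing [see Kaufmann et al., 2016, Lemma 1] give
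$$2e^{-\lambda R}\,\mathbb E_{P_*}[\tau]\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac13\log\frac1\delta .$$
Let $\lambda\uparrow\gamma$.

**Part (b).** We use the Vapnik–Chervonenkis relative deviation inequalities [Boucheron et al., 2005, Theorem 5.1]. Applied to intervals, they imply that the empirical law $\hat f$ of $N$ independent draws from any law $f$ satisfies
$$\mathbb P\big(\rho(f,\hat f)>r\big)\le8(2N+1)^2e^{-Nr^2/4}.$$
There are at most $K^2$ probes, so the true prior lies outside $\mathcal C_N$ with probability at most $\delta/N^2$. Summing over $N=2,4,\ldots$ proves soundness.

Fix $\lambda>\gamma$, so that $F(\lambda)>b$. We claim that for large $R$, every $P\in\mathcal C$ satisfying
$$\rho\big(f_q(P),f_q(P_*)\big)^2\le e^{-\lambda R}\quad\text{for all probes }q\tag{12}$$
has $\mathrm{err}_1(P)\le\varepsilon$. Fix $j\ne1$. The prior gap of arm $j$ is at least $\Delta$, and $\rho$ is invariant under affine changes of variable.

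For $\mathcal C_{\rm all}$, apply Lemma 1 to the standardized difference of arms $j$ and $1$. It gives $P(\theta^{(j)}>\theta^{(1)})\le e^{-RF_{\rm all}(\lambda)+o(R)}$.

For $\mathcal C_{\rm ind}$, put $X_1=(\mu_*^{(1)}-\theta^{(1)})/\sigma_*$ and $X_j=(\theta^{(j)}-\mu_*^{(j)})/\sigma_*$. Fix an integer $m$ and let $x_i=2i/m$. The event $\theta^{(j)}>\theta^{(1)}$ is contained in
$$\{X_1>2\sqrt R\}\cup\{X_j>2\sqrt R\}\cup\bigcup_{i=0}^{m-1}\big\{X_1>x_i\sqrt R,\ X_j>(2-x_{i+1})\sqrt R\big\}.$$
Choose $b'\in(b,F_{\rm ind}(\lambda))$, and take $m$ large. By independence, Lemma 1 and the uniform continuity of $I_w(\cdot,\lambda)$ on $[0,2]$, each of these events has probability at most $e^{-b'R+o(R)}$.

In both cases a union bound over $j$ proves the claim.

Now suppose that $4r_N^2\le e^{-\lambda R}$ and $P_*\in\mathcal C_N$. Every $P\in\mathcal C_N$ then satisfies (12), so the algorithm stops. The first condition holds for all $N\ge N_0$, where $N_0$ is a power of two with
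$$N_0\le Ce^{\lambda R}\big(R+\log(1/\delta)\big).$$
Hence, summing over powers of two,
$$\mathbb E_{P_*}[\tau]\le2K^2N_0+\sum_{N\ge N_0}2K^2N\cdot\frac{\delta}{N^2}\le CRe^{\lambda R}\log\frac1\delta .$$
Let $\lambda\downarrow\gamma$. □

### A.4 Proofs of the corollaries

**Corollary 1.** Take $t=\sqrt2$, $L=\gamma$ and $v=c-1$ in (1). As $\gamma$ increases, we pass through four regions: $t\ge y_L$, then $t_L\le t\le y_L$, then $\zeta_*=\eta$, then $0<\zeta_*<\eta$. They end at
$$\gamma=\frac1c,\qquad\frac{4c}{(1+c)^2},\qquad\frac{2\eta\coth\eta}{1+c},\qquad\eta\coth\eta .$$
In these regions $F_{\rm all}(\gamma)$ equals, respectively,
$$\gamma,\qquad1-\frac{(\sqrt c-\sqrt\gamma)^2}{c-1},\qquad\frac\gamma2+\frac1{1+c},\qquad1-\coth\eta\,\frac{\sinh\zeta_*-\zeta_*}{1+\cosh\zeta_*}.$$
In the last region, $1+\cosh\zeta_*=2\eta\coth\eta/\gamma$. Solving $F_{\rm all}(\gamma)=b$ gives the statement. □

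**Corollary 2(a).** Let $c=1+w$, $I=I_w(\cdot,1)$ and $D=2/\sqrt b$. Since $F_{\rm ind}(\lambda)\le\lambda$, we always have $\gamma_{\rm ind}(b)\ge b$. By homogeneity, equality holds exactly when
$$I(x)+I(D-x)\ge1\qquad\text{for all }x\in[0,D].\tag{13}$$
If $b>2/c$, then $D<\sqrt{2c}$ and $I(D)<1$. So (13) fails at $x=0$.

Suppose now that $b\le2/c$. Adding noise cannot increase $H$, so Lemma 1 shows that $I_v$ is nonincreasing in $v$. If $w<1$, we may therefore replace $w$ by $1$, and $b\le2/c$ still holds because $b<1$. So assume $c\ge2$. Since $I$ is nondecreasing, it suffices to prove (13) for $D=\sqrt{2c}$. By symmetry, take $x\le D/2$.

Inequality (8), together with the lower bound in Lemma 1, gives $I(D-x)\ge1-x^2/(2w)$. It remains to show that $I(x)\ge x^2/(2w)$. As $x^2\le c/2$, the first branch of (1) applies, and we need
$$\frac{\zeta}{2\eta}+\frac{x^2}2\Big(1-\frac1w-T(\zeta)\Big)\ge0\qquad(0\le\zeta\le\eta).$$
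The left side is affine in $x^2$ and nonnegative at $x=0$, so we need only check $x^2=c/2$. From $\tanh(\zeta/2)\le\zeta/2$ and $\eta\le\sinh\eta$, we get $\zeta/\eta\ge2T(\zeta)/c$. Recall also that $T(\zeta)\le c/(1+c)$. Four times the left side is therefore at least
$$\frac{c(c-2)}{c-1}-\Big(c-\frac4c\Big)T(\zeta)\ \ge\ \frac{c(c-2)}{c-1}-\frac{c^2-4}{c+1}\ =\ \frac{2(c-2)}{c^2-1}\ \ge\ 0 .\qquad\square$$

**Corollary 2(b).** Such a policy can be simulated from $\lfloor n/K\rfloor$ rewards of every arm per task. The standardized noise variance of each sample mean is then at least $Kw$. By data processing, the proof of Theorem 1(a) for product priors applies with $Kw$ in place of $w$. By part (a), the resulting exponent exceeds $b$ whenever $b>2/(1+Kw)$. □
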